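# The largest gain from correlated errors in nonparametric regression with functional covariates and equally smooth responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for a functional covariate and a $q$-dimensional response have been modified to use the correlation among the responses. We determine how much any method can gain in this way, in minimax mean squared error at a point, conditional on the covariates and averaged over the responses. The errors are Gaussian with known covariance, and the standardised responses obey a common Hölder condition of order $b\le1$.

Suppose that the small ball probability is asymptotically proportional to $h^\tau$, put $\nu=\tau/(2b+\tau)$, and let the sample size tend to infinity. Linear smoothers with matrix weights can improve on separate linear smoothing if and only if the error correlation matrix lies outside the cut polytope. The supremum of their gain is $(\pi/2)^\nu$. For arbitrary estimators the largest gain is $(1+o(1))(2\log q)^\nu$ as $q\to\infty$, and it is reached at nonsingular correlation matrices for which linear smoothers gain nothing.

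As a by-product, the largest ratio of linear to unrestricted minimax risk for a Gaussian mean in a $q$-dimensional box is $(2+o(1))\log q$ under correlated noise. Under independent noise it is known to be at most $5/4$.

**Keywords:** Functional regression; Multivariate response; Minimax lower bound; Cut polytope; Grothendieck inequality; Nonlinear estimation

## 1 Introduction

Our question comes from the Tecator data, where the fat, water and protein contents of meat are predicted from a spectrometric curve. The three contents are strongly correlated. Omar and Wang (2017) insert their covariance matrix into the weights of a kernel estimator, and report a prediction error for fat of 2.144, against 2.317 when the contents are smoothed separately. Their simulations suggest that joint estimation pays when the correlation is strong. Their convergence rate, however, does not involve the correlation. It therefore remains to find which correlation matrices help, and how large the improvement can be.

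For a scalar response, functional kernel regression is developed in Ferraty and Vieu (2006), and minimax lower bounds are given by Mas (2012) and Meister (2016). For vector responses, Welsh and Yee (2006) and Xiang et al. (2013) study the asymptotics of covariance-weighted local polynomial smoothers. These two papers concern particular estimators.

A second line of work compares linear estimators with all others in Gaussian models. Linear estimators lose at most a factor $5/4$ for one linear functional over a convex class (Donoho, 1994), and for a mean in a box under independent noise (Donoho et al., 1990). Juditsky and Nemirovski (2018) prove a logarithmic bound in a setting that includes boxes with correlated noise. For symmetric polytopes with $2q$ facets under white noise, Javanmard and Zhang (2012) bound the loss by $O(\log q)$ and give an example of order $\sqrt{\log q/\log\log q}$.

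In this paper we isolate the effect of correlation by giving all standardised responses the same smoothness, so that no response can serve as a control variate merely by being smoother than another. The gain of linear smoothers then depends on whether the correlation matrix can be realised by random signs. Nonlinear estimators can gain an unbounded factor as $q$ grows, and we find this factor with its constant. The construction also shows that the logarithmic order in the two bounds just mentioned is necessary.

Section 2 sets out the model and a nonlinear estimator. Section 3 contains the results and their proofs. Section 4 evaluates the bounds for two and three responses, and Section 5 discusses their scope.

## 2 Model and Estimation

Let $\mathcal F$ be a space with a semi-metric $d$, which is symmetric and satisfies the triangle inequality. We observe pairs $(\mathcal X_i,Y_i)$ in $\mathcal F\times\mathbb R^q$ with

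$$Y_i=r(\mathcal X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

and estimate $r(x)$ at a fixed $x\in\mathcal F$. The Euclidean norm is $\|\cdot\|$. The loss is $\|y\|_*^2=q^{-1}\|y\|^2$, with associated inner product $\langle\cdot,\cdot\rangle_*$.

A *linear* estimator has the form

$$\hat r(x)=\sum_{i=1}^nW_iY_i,\tag{2}$$

where the $q\times q$ matrices $W_i$ do not depend on the responses. Both estimators of Omar and Wang (2017) are linear once their bandwidths and working covariance are fixed. Diagonal matrices $W_i$ give separate linear smoothing.

Fix $L>0$ and $0<b\le1$. Put $\delta_i=Ld^b(x,\mathcal X_i)$, which we assume positive throughout. For a probability vector $w$, let

$$\bar Y_w=\sum_iw_iY_i,\qquad B(w)=\sum_iw_i\delta_i,\qquad v(w)=\sum_iw_i^2.$$

Our finite-sample bounds are expressed through the bias–variance trade-off

$$\Psi(a,\lambda)=\min_w\{aB(w)^2+\lambda v(w)\}.$$

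The nonlinear estimator uses two probability vectors $w,w'$, a subspace $U\subset\mathbb R^q$, and numbers $K,\rho>0$.

1. Compute $D=\bar Y_w-\bar Y_{w'}$.
2. Cover the slice $(D+U)\cap[-K,K]^q$ by $\|\cdot\|_*$-balls of radius $\rho K$, using a rule that depends on the responses only through the coset $D+U$. Let $\mathcal C$ consist of the centres and the origin.
3. Let $\hat c$ be a point of $\mathcal C$ nearest to $D$, and set

$$\hat r(x)=\bar Y_w-\hat c.\tag{3}$$

Here $w'$ will undersmooth. If most of the noise lies in $U$, then $D$ nearly reveals the bias of $\bar Y_w$ modulo $U$. That bias also lies in a cube. We shall construct $U$ so that these two facts reduce it to a short list of candidates.

## 3 Asymptotic properties

We use the following hypotheses.

**(H1)** Given the covariates, the errors are independent $N(0,V)$ vectors, where $V$ is a known correlation matrix.

**(H2)** $|r_l(u)-r_l(u')|\le Ld^b(u,u')$ for all $u,u'\in\mathcal F$ and $l=1,\dots,q$.

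**(H3)** The covariates are independent and identically distributed, and $P(d(x,\mathcal X_1)\le h)\sim Ch^\tau$ as $h\to0$, for some $C,\tau>0$.

Let

$$R(V)=\inf_{\hat r}\ \sup_{r\text{ satisfying (H2)}}E\big[\|\hat r(x)-r(x)\|_*^2\mid\mathcal X_1,\dots,\mathcal X_n\big].$$

Define $R_{\rm lin}(V)$ by restricting the infimum to (2), and $R_{\rm ind}$ by restricting it further to diagonal $W_i$. The last quantity does not depend on $V$. The asymptotic gains are

$$\Gamma(V)=\limsup_{n\to\infty}\frac{R_{\rm ind}}{R(V)},\qquad \Gamma_{\rm lin}(V)=\limsup_{n\to\infty}\frac{R_{\rm ind}}{R_{\rm lin}(V)}.$$

The *cut polytope* is ${\rm CUT}_q={\rm conv}\{ss^\top:s\in\{-1,1\}^q\}$; see Deza and Laurent (1997). It consists of the second moment matrices of random sign vectors, and it contains $I$.

**Theorem 3.1** *Assume (H1)–(H3) and put $\nu=\tau/(2b+\tau)$. With probability one the following statements hold, also with $\liminf$ in the definition of the gains.*

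*(i) $\Gamma_{\rm lin}(V)=1$ if and only if $V\in{\rm CUT}_q$.*

*(ii) $\sup_{q,V}\Gamma_{\rm lin}(V)=(\pi/2)^\nu$.*

*(iii) As $q\to\infty$,*

$$\sup_V\Gamma(V)=(1+o(1))(2\log q)^\nu.$$

*The same holds when the supremum is restricted to nonsingular $V\in{\rm CUT}_q$.*

*(iv) For $q\ge2$ and $0<\lambda\le1$, with constants depending only on $\nu$,*

$$\sup_{V\succeq\lambda I}\Gamma(V)\asymp\min\{(\log q)^\nu,\ \lambda^{\nu-1}\}.$$

We deduce this from two finite-sample theorems, which do not need (H3). They use the classical form of the optimal scalar weights (Sacks and Ylvisaker, 1978).

**Result B1.** Put $g_i(t)=(t-\delta_i)_+$ and $G(t)=\sum_ig_i(t)^2$. For $a,\lambda>0$,

$$\Psi(a,\lambda)=\max_{t>0}\frac{t^2}{1/a+G(t)/\lambda}.\tag{4}$$

The maximum is attained at the solution $t$ of $a\sum_i\delta_ig_i(t)=\lambda$. The weights $w_i=g_i(t)/\sum_jg_j(t)$ are then optimal, and they satisfy $\lambda w_i=aB(w)g_i(t)$.

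Indeed, for any $t$ and $w$,

$$t^2\le\Big\{B(w)+\sum_iw_ig_i(t)\Big\}^2\le\{aB(w)^2+\lambda v(w)\}\{1/a+G(t)/\lambda\},$$

and both inequalities are equalities for the stated pair.

**Theorem 3.2** *Under (H1) and (H2), $R_{\rm ind}=\Psi(1,1)$, and the following hold.*

*(i) If $a>0$ and $aV\preceq S$ for some $S\in{\rm CUT}_q$, then $R_{\rm lin}(V)\ge\Psi(a,1)$. One may take $a=2/\pi$ for every $V$, and $a=1$ for $V\in{\rm CUT}_q$.*

*(ii) Let $t,w$ be given by Result B1 with $a=\lambda=1$, and put $\Delta=t^{-2}\sum_iw_i\{\delta_i-B(w)\}^2$. If $V\notin{\rm CUT}_q$, there is $c_V>0$, depending only on $V$, such that*

$$R_{\rm lin}(V)\le(1-c_V\Delta^2)R_{\rm ind}.$$

*(iii) Let $\Pi$ be the orthogonal projection onto the range of $V$, and put $\kappa(V)=\max_{s\in\{-1,1\}^q}\|\Pi s\|_*^2$. For $0\le\lambda\le1$,*

$$R_{\rm lin}((1-\lambda)V+\lambda I)\le\Psi(\kappa(V),1)+\Psi(1,\lambda).$$

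*Moreover, $\inf_{q,V}\kappa(V)\le2/\pi$.*

**Theorem 3.3** *Assume (H1) and (H2).*

*(i) For every $V$ and $0<p<1/3$,*

$$R(V)\ge(1-\sqrt{3p})\,\Psi\Big(\frac1{2\log(q/p)},1\Big).$$

*If $V\succeq\lambda I$ with $\lambda>0$, then also $R(V)\ge\frac45\Psi(1,\lambda)$.*

*(ii) There is an absolute constant $q_0$ with the following property. For each $q\ge q_0$ there is $V_0\in{\rm CUT}_q$, depending only on $q$, such that $V_\lambda=(1-\lambda)V_0+\lambda I$ satisfies*

$$\sqrt{R(V_\lambda)}\le\sqrt{\Psi(\rho^2,1)}+13\sqrt{\Psi(1,\lambda)},\qquad\rho=\frac1{\sqrt{2\log q}-16},$$

*whenever $e^{-\sqrt{\log q}}\le\lambda\le1$.*

**Proof of Theorem 3.1** Put $\sigma_n=Ln^{-b/(2b+\tau)}$. For fixed $y>0$, the count $\#\{i:\delta_i\le\sigma_ny\}$ is binomial, and its mean grows as a power of $n$. By (H3), Chernoff's inequality and the Borel–Cantelli lemma, almost surely

$$\sigma_n^2\,\#\{i:\delta_i\le\sigma_ny\}\longrightarrow CL^2y^{\tau/b}\tag{5}$$

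for all rational $y>0$. By monotonicity, (5) then holds locally uniformly in $y$. We work on this event.

Integrating (5) against $2(u-y)\,dy$ on $[0,u]$ gives $G(\sigma_nu)\to c\,u^{2+\tau/b}$ locally uniformly, for some $c>0$. By (4),

$$\frac{\sigma_n^2}{\Psi(a,\lambda)}=\min_{u>0}\Big\{\frac1{au^2}+\frac{G(\sigma_nu)}{\lambda u^2}\Big\}.$$

The second term is nondecreasing in $u$ and tends to $cu^{\tau/b}/\lambda$. Hence the minimisers eventually lie in a compact subset of $(0,\infty)$, and they converge to the unique minimiser of the limit. Evaluating the limiting minimum gives

$$\Psi(a,\lambda)/\Psi(1,1)\longrightarrow a^\nu\lambda^{1-\nu}\qquad\text{for all }a,\lambda>0.\tag{6}$$

In Theorem 3.2(ii), $t/\sigma_n$ therefore has a positive limit. By (5), the distribution giving mass $w_i$ to $\delta_i/t$ converges to the Beta$(\tau/b,2)$ law. Thus $\Delta$ tends to the variance of that law, which is positive. Parts (i) and (ii) now follow from Theorem 3.2 and (6), on letting $\lambda\downarrow0$ in Theorem 3.2(iii).

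Theorem 3.3 and (6) give

$$\Gamma(V)\le\frac{\{2\log(q/p)\}^\nu}{1-\sqrt{3p}},\qquad\Gamma(V_\lambda)\ge\{\rho^\nu+13\lambda^{(1-\nu)/2}\}^{-2},$$

and $\Gamma(V)\le\frac54\lambda^{\nu-1}$ when $V\succeq\lambda I$. Note that $V_\lambda\in{\rm CUT}_q$ and $V_\lambda\succeq\lambda I$. For (iii), take $p=1/\log q$ and $\lambda=e^{-\sqrt{\log q}}$. For (iv), take $p=1/12$ in the upper bound, and replace $\lambda$ by $\max\{\lambda,e^{-\sqrt{\log q}}\}$ in the lower bound. When $q<q_0$, the bound $\Gamma\ge1$ suffices. ∎

**Proof of Theorem 3.2** (i) Given matrices $W_i$, put $\omega_i={\rm tr}(W_iV)/q$. Let $s$ be a random sign vector with $Ess^\top=S$. If the scalar function $g$ satisfies the Hölder bound in (H2), then $r=gs$ satisfies (H2). The bias at $r$ is $Qs$, where $Q=\sum_ig(\mathcal X_i)W_i-g(x)I$. Averaging over $s$ shows that the maximum risk is at least

$$\frac aq{\rm tr}(QVQ^\top)+\frac1q\sum_i{\rm tr}(W_iVW_i^\top)\ \ge\ a\Big\{\sum_i\omega_ig(\mathcal X_i)-g(x)\Big\}^2+\sum_i\omega_i^2.\tag{7}$$

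Here we used $\{{\rm tr}(QV)\}^2\le q\,{\rm tr}(QVQ^\top)$, and the same inequality for each $W_i$. Now take

$$g(u)=\{t-Ld^b(x,u)\}_+,\tag{8}$$

which satisfies the Hölder bound because $b\le1$. By the Cauchy–Schwarz inequality, the right side of (7) is at least $t^2/\{1/a+G(t)\}$. Maximising over $t$ gives $\Psi(a,1)$.

The choice $a=2/\pi$ is the little Grothendieck inequality, in the form used by Nesterov (1998). The signs of an $N(0,V)$ vector have second moments $S_{lm}=(2/\pi)\arcsin V_{lm}$. The power series of $\arcsin y-y$ has nonnegative coefficients, so $S\succeq(2/\pi)V$ by the Schur product theorem.

Finally, $R_{\rm ind}\ge R_{\rm lin}(I)\ge\Psi(1,1)$, while $\bar Y_w$ has risk at most $B(w)^2+v(w)$. Hence $R_{\rm ind}=\Psi(1,1)$.

(ii) By separation, there is a symmetric matrix $H$ such that

$$\gamma=q^{-1}\Big\{{\rm tr}(HV)-\max_{s\in\{-1,1\}^q}s^\top Hs\Big\}>0.$$

Scale $H$ so that its absolute row sums are at most one. Its operator norms on $\ell_1,\ell_2,\ell_\infty$ are then at most one, and $\gamma\le2$.

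Write $B=B(w)$, $v=v(w)$ and $u_i=w_i(\delta_i-B)/t$. Since $w_i=B(t-\delta_i)_+$, we have

$$|u_i|\le w_i,\quad\sum_iu_i=0,\quad\sum_iu_i\delta_i=t\Delta,\quad\sum_iu_iw_i=-Bt\Delta,\quad B^2+v=Bt.$$

Take $W_i=w_iI+\epsilon u_iH$ with $0\le\epsilon\le1/4$. The variance part of the risk is at most

$$v-2\epsilon Bt\Delta\,{\rm tr}(HV)/q+\epsilon^2v.$$

Put $\beta_i=r(\mathcal X_i)-r(x)$, $y=\sum_iw_i\beta_i$ and $z=\sum_iu_i\beta_i$. The bias is $y+\epsilon Hz$, and $\|y\|_\infty,\|z\|_\infty\le B$. Let $s$ be a sign vector with $s_ly_l=|y_l|$. Because $\|\beta_i\|_\infty\le\delta_i$,

$$J:=\|Bs-y\|_1=\sum_iw_i\|\delta_is-\beta_i\|_1\ \ge\ \|t\Delta s-z\|_1.$$

It follows that

$$\|y\|^2\le qB^2-BJ,\qquad y^\top Hz\le Bt\Delta\,s^\top Hs+2BJ.$$

As $\epsilon\le1/4$, we obtain

$$\|y+\epsilon Hz\|_*^2\le B^2+2\epsilon Bt\Delta\,s^\top Hs/q+\epsilon^2B^2.$$

The total risk is thus at most $(1-2\epsilon\gamma\Delta+\epsilon^2)R_{\rm ind}$. Since $\Delta$ is the variance of a law on $[0,1]$, it is at most $1/4$. We may therefore take $\epsilon=\gamma\Delta/2$, which gives $c_V=3\gamma^2/4$.

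(iii) Use $\Pi\bar Y_w+(I-\Pi)\bar Y_{w'}$. Its error has two orthogonal parts, with mean squares at most $\kappa(V)B(w)^2+v(w)$ and $B(w')^2+\lambda v(w')$. Minimise over $w$ and $w'$.

For the last assertion we use Grothendieck's spherical example (see Alon and Naor, 2006). Let $z_1,\dots,z_q$ be independent and uniform on the unit sphere of $\mathbb R^k$, and put $V_{lm}=\langle z_l,z_m\rangle$. For $q\ge k$, almost surely,

$$\kappa(V)=\max_{\|u\|=1}\frac{(q^{-1}\sum_l|\langle z_l,u\rangle|)^2}{q^{-1}\sum_l\langle z_l,u\rangle^2}.$$

By the uniform law of large numbers, this tends to $k(E|z_{11}|)^2$ as $q\to\infty$. The limit tends to $2/\pi$ as $k\to\infty$. ∎

**Proof of Theorem 3.3** (i) We use a Gaussian prior that nearly satisfies the constraint, following Pinsker (1980) and Juditsky and Nemirovski (2018). Put $a=1/\{2\log(q/p)\}$, and let $g$ be as in (8), with $t$ optimal for $\Psi(a,1)$. Take $r=g\xi$ with $\xi\sim N(0,aV)$. Then (H2) holds on the event $\mathcal A=\{\|\xi\|_\infty\le1\}$, and $P(\mathcal A^c)\le qe^{-1/(2a)}=p$.

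Given the data, $r_l(x)=t\xi_l$ is normal with variance $t^2/\{1/a+G(t)\}=\Psi(a,1)$. Let $\xi_0$ be standard normal. Among intervals of a given length, the centred one has the largest normal probability. Hence every estimator satisfies

$$P\big[\{\hat r_l(x)-r_l(x)\}^2>y\,\Psi(a,1)\big]\ge P(\xi_0^2>y),\qquad y>0.$$

Consequently,

$$E\big[\{\hat r_l(x)-r_l(x)\}^21_{\mathcal A}\big]\ge\Psi(a,1)\int_0^\infty\{P(\xi_0^2>y)-p\}_+\,dy\ge(1-\sqrt{3p})\Psi(a,1).\tag{9}$$

For the last step, the integral equals $1-E[\xi_0^2;\,\xi_0^2>y_p]$, where $P(\xi_0^2>y_p)=p$, and we apply the Cauchy–Schwarz inequality. Averaging (9) over $l$ proves the first bound.

If $V\succeq\lambda I$, the problem with error covariance $\lambda I$ is no harder, since independent noise can be added to the data. In that problem, restrict to $r=g\xi$ with $\xi\in[-1,1]^q$. A sufficient statistic has law $N(\xi,\sigma^2I)$, where $\sigma^2=\lambda/G(t)$. By Donoho et al. (1990), the minimax risk per coordinate for such a mean is at least $\frac45\sigma^2/(1+\sigma^2)$. Multiply by $t^2$ and use (4).

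(ii) Take the sign matrix $A$, its range $U$, and the numbers $k,N$ from Lemma 3.4 below. Put $V_0=AA^\top/k$, which belongs to ${\rm CUT}_q$. Increase $q_0$ so that, for all admissible $\lambda$,

$$0<\rho\le1,\quad\rho(1+4\sqrt{\log q})\le4,\quad\lambda\rho^2\ge1/q,\quad8\log(2N)/k\le\lambda.\tag{10}$$

Let $w$ attain $\Psi(\rho^2,1)$, and let $w'$ attain $\psi^2:=\Psi(1,\lambda)$. Write $B,v$ and $B',v'$ for their bias and variance terms. We have

$$B'^2+\lambda v'=\psi^2,\qquad\lambda(\rho^2B^2+v)=\Psi(\lambda\rho^2,\lambda)\le\psi^2.$$

In particular, $\lambda v\le\psi^2$ and $B/\sqrt q\le\psi$.

Use the estimator (3) with $K=B+(1+4\sqrt{\log q})\psi$. To specify the cover, enumerate all lists of at most $N$ rational points. Take the first list that serves in Lemma 3.4(ii) for $D/K+U$, and multiply it by $K$. By compactness, each list serves for an open set of cosets, so this rule is measurable.

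Represent the errors as $\varepsilon_i=\sqrt{(1-\lambda)/k}\,A\xi_i+\sqrt\lambda\,\zeta_i$, with independent standard normal vectors $\xi_i,\zeta_i$. Then

$$\bar Y_w-r(x)=\beta+F+Z,\qquad\bar Y_{w'}-r(x)=\beta'+F'+Z'.$$

Here $\beta,\beta'$ are deterministic, with $\|\beta\|_\infty\le B$ and $\|\beta'\|_\infty\le B'$. The terms $F,F'\in U$ come from the $\xi_i$, and $Z,Z'$ come from the $\zeta_i$. Put $c^\circ=\beta+Z-\beta'-Z'$. Since $D+U=c^\circ+U$, the list $\mathcal C$ is a function of the $\zeta_i$. So is its point $c^\dagger$ nearest to $c^\circ$, with ties broken by a fixed rule.

*The list contains a good correction.* Each coordinate of $Z-Z'$ is centred normal with standard deviation at most $2\psi$. Thus $\|c^\circ\|_\infty\le K$ outside an event of probability at most $1/q$. When this bound holds,

$$\|c^\dagger-c^\circ\|_*\le\rho K\le\rho B+4\psi.$$

Otherwise, since $0\in\mathcal C$, we have $\|c^\dagger-c^\circ\|_*\le B+\psi+\|Z-Z'\|_*$. Therefore

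$$(E\|c^\dagger-c^\circ\|_*^2)^{1/2}\le\rho B+4\psi+B/\sqrt q+3\psi\le\rho B+8\psi.$$

Let $y=\bar Y_w-r(x)$, so that $y-c^\dagger=(c^\circ-c^\dagger)+F+(\beta'+Z')$. The vector $F$ is centred and independent of $c^\circ-c^\dagger$. Also $E\|F\|_*^2\le v$ and $E\|\beta'+Z'\|_*^2\le\psi^2$. Hence

$$(E\|y-c^\dagger\|_*^2)^{1/2}\le\sqrt{(\rho B+8\psi)^2+v}+\psi\le\sqrt{\Psi(\rho^2,1)}+9\psi.\tag{11}$$

*Selecting from the list costs little.* The inequality $\|D-\hat c\|_*\le\|D-c^\dagger\|_*$ is equivalent to

$$\|y-\hat c\|_*^2-\|y-c^\dagger\|_*^2\le2\langle D-y,\hat c-c^\dagger\rangle_*.$$

Since $\|\hat c-c^\dagger\|_*\le\|y-\hat c\|_*+\|y-c^\dagger\|_*$, it implies

$$\|y-\hat c\|_*\le\|y-c^\dagger\|_*+2\max_{c\in\mathcal C\setminus\{c^\dagger\}}\frac{|\langle D-y,c-c^\dagger\rangle_*|}{\|c-c^\dagger\|_*},\tag{12}$$

where an empty maximum is zero.

Now $y-D=\beta'+Z'+F'$. Given the $\zeta_i$, the maximum involves at most $N$ fixed directions $u$ with $\|u\|_*=1$. By Lemma 3.4(i), each $\langle F',u\rangle_*$ is centred normal with variance at most

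$$v'\|A^\top u\|^2/(kq^2)\le2v'/k.$$

The largest square among at most $N$ centred normal variables of variance at most one has mean at most $4\log(2N)$. This follows from Jensen's inequality and $Ee^{\xi_0^2/4}=\sqrt2$. By (10), the maximum in (12) therefore has root mean square at most

$$\psi+\{8v'\log(2N)/k\}^{1/2}\le2\psi.$$

As $\hat r(x)-r(x)=y-\hat c$, combining (11) and (12) gives the stated bound. ∎

It remains to prove the covering lemma. Up to constants, the central slice of the cube by a random sign matrix is described, in dual form, by Giannopoulos and Hartzoulaki (2002) and Litvak et al. (2005). We need every parallel slice, and we need the sharp radius.

**Lemma 3.4** *Let $q$ be sufficiently large, $k=\lceil e^{2\sqrt{\log q}}\rceil$ and $N=\exp(7200\log^4q)$. There is a $q\times k$ matrix $A$ with entries $\pm1$ and range $U$ such that:*

*(i) $\|A^\top A/q-I\|_{\rm op}\le1/\log q$;*

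*(ii) for every $y\in\mathbb R^q$, the set $(y+U)\cap[-1,1]^q$ is covered by at most $N$ open $\|\cdot\|_*$-balls with rational centres and radius $\rho=(\sqrt{2\log q}-16)^{-1}$.*

**Proof** Put

$$M=\lfloor q/(16k^2)\rfloor,\qquad T=\sqrt{2\log M}-12,\qquad\eta=1/(20\log q).$$

Since $\sqrt{2\log M}=\sqrt{2\log q}-2\sqrt2+o(1)$, we have $\sqrt{2\log q}-15\le T\le\sqrt{2\log q}$ for large $q$.

*Choice of $A$.* Draw the rows $A_l$ independently and uniformly from $\{-1,1\}^k$. The expected squared Frobenius norm of $A^\top A/q-I$ is at most $k^2/q$. Thus (i) fails with probability at most $k^2\log^2q/q$, which tends to zero.

By Sauer's lemma, open half-spaces cut out at most $(2^k+1)^{k+1}\le e^{k^2}$ subsets of $\{-1,1\}^k$. So there are at most $e^{q/16}$ unions of $M$ such subsets. By Hoeffding's inequality, a fixed set of uniform measure at least $3/4$ contains at most half of the rows with probability at most $e^{-q/8}$. We can therefore fix $A$ satisfying (i) and the following property.

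(P) Every union of $M$ open half-spaces that contains at least three quarters of $\{-1,1\}^k$ contains more than half of the rows of $A$.

Consider a nonempty slice, and choose its representative $y$ in the cube. The set

$$\mathcal Z=\{z\in\mathbb R^k:y+Az\in[-1,1]^q\}$$

is compact and convex, and contains $0$. Its points satisfy $\|Az\|_*\le2$, and hence $\|z\|\le3$ by (i).

*Few directions suffice.* We claim that each $c\in\mathcal Z$ has a set $\mathcal D(c)$ of fewer than $q$ unit vectors such that

$$z\in\mathcal Z,\ \ \|z-c\|>1/T\quad\Longrightarrow\quad\langle e,z-c\rangle>\eta/T\ \text{ for some }e\in\mathcal D(c).\tag{13}$$

Choose $\varsigma\in\{-1,1\}$ so that $\varsigma(y+Ac)_l\ge0$ for at least half of the indices $l$. For these indices, $\varsigma\langle A_l,z-c\rangle\le1$ for all $z\in\mathcal Z$. Every direction $u=(z-c)/\|z-c\|$ arising in (13) thus satisfies $\langle A_l,\varsigma u\rangle<T$ for all these indices.

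Suppose that $M$ such directions $u_j$ had $\|u_j\|_\infty\le\eta$ and pairwise inner products at most $\eta$. By Lemma 3.5 below, the half-spaces $\{s:\langle s,\varsigma u_j\rangle>T\}$ would cover at least three quarters of $\{-1,1\}^k$. They miss at least half of the rows, which contradicts (P).

A maximal family of directions with these two properties therefore has fewer than $M$ members. Let $\mathcal D(c)$ consist of that family and the $2k$ signed coordinate vectors. A direction with $\|u\|_\infty>\eta$ has inner product above $\eta$ with a signed coordinate vector. Any other direction arising in (13) has inner product above $\eta$ with a member of the family, by maximality. Since $M+2k<q$, the claim follows.

*Iteration.* We now use the potential argument for the perceptron (Novikoff, 1962). Given $z\in\mathcal Z$, start at $c_0=0$. While $\|z-c_j\|>1/T$, choose $e\in\mathcal D(c_j)$ as in (13), and let $c_{j+1}$ be the Euclidean projection of $c_j+(\eta/T)e$ onto $\mathcal Z$. Then

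$$\|z-c_{j+1}\|^2\le\|z-c_j\|^2-\eta^2/T^2.$$

The process stops after at most $9T^2/\eta^2\le7200\log^3q$ steps. Each step has fewer than $q$ possible outcomes, and the sets $\mathcal D(c)$ do not depend on $z$. As $z$ varies, at most $q^{7200\log^3q}=N$ points are therefore reached.

Their images under $c\mapsto y+Ac$ cover the slice with radius at most $(1+1/\log q)/T<\rho$. The inequality is strict, so the centres can be moved to rational points. ∎

The final lemma is a Sudakov-type minoration for random signs. Talagrand (1993) gives a general version with unspecified constants. For nearly orthogonal vectors, the truncated second moment method gives the sharp constant.

**Lemma 3.5** *Suppose that $\alpha=\sqrt{2\log M}-6\ge1$ and $0<\eta\le1/(10\alpha^2)$. Let $u_1,\dots,u_M$ be unit vectors in $\mathbb R^k$ with $\|u_j\|_\infty\le\eta$ and $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$. If $s$ is uniform on $\{-1,1\}^k$, then*

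$$P\Big(\max_j\langle s,u_j\rangle>\sqrt{2\log M}-12\Big)\ge3/4.$$

**Proof** Put $\mu_{jm}=\tanh(\alpha u_{jm})$ and

$$\Lambda_j=\frac{e^{\alpha\langle s,u_j\rangle}}{\prod_m\cosh(\alpha u_{jm})}=\prod_m(1+\mu_{jm}s_m),\qquad I_j=1\{|\langle s,u_j\rangle-\alpha|<6\}.$$

We have $\|\mu_j\|\le\alpha$ and $\|\mu_j-\alpha u_j\|\le\alpha^3\eta^2/3\le1/(300\alpha)$. For $i\ne j$, it follows that $\langle\mu_i,\mu_j\rangle\le1/10+2/300<0.11$. Hence

$$E\Lambda_i\Lambda_j=\prod_m(1+\mu_{im}\mu_{jm})\le e^{0.11}.$$

Under the law with density $\Lambda_j$, the coordinates of $s$ are independent with means $\mu_{jm}$. Then $\langle s,u_j\rangle$ has variance at most one, and its mean is within one of $\alpha$. Chebyshev's inequality gives $E\Lambda_jI_j\ge24/25$.

Finally, $\log\cosh y\ge y^2/2-y^4/12$ implies

$$\Lambda_jI_j\le\exp(\alpha^2/2+6\alpha+1)=Me^{-17}.$$

Thus $\Lambda=M^{-1}\sum_j\Lambda_jI_j$ has $E\Lambda\ge0.96$ and $E\Lambda^2\le e^{-17}+e^{0.11}<1.12$. Therefore $P(\Lambda>0)\ge0.96^2/1.12>3/4$. On this event, some $\langle s,u_j\rangle$ exceeds $\alpha-6$. ∎

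The same construction gives the by-products mentioned in Section 1.

**Corollary 3.6** *Consider the ratio of minimax linear risk to minimax risk for a Gaussian mean under squared Euclidean loss, and let $q\to\infty$.*

*(i) Its supremum over centred boxes in $\mathbb R^q$ and nonsingular noise covariances is $(2+o(1))\log q$.*

*(ii) It is at least $(2-o(1))\log q$ for some symmetric polytope with at most $2q$ facets in dimension $k=\lceil e^{2\sqrt{\log q}}\rceil$, under white noise of a suitable level.*

**Proof** The average risk of a linear estimator depends on a prior only through its second moment matrix $S$. Its minimum over linear estimators is the Bayes risk $\varphi(S)$ of the prior $N(0,S)$. In particular, $\varphi(aS)\ge a\varphi(S)$ for $0<a\le1$.

(i) By the minimax theorem, the minimax linear risk equals $\varphi(S)$ for the second moment matrix of some prior on the box. Put $p=1/\log q$ and $a=1/\{2\log(q/p)\}$. The prior $N(0,aS)$ gives the box probability at least $1-p$. Applying the argument of (9) to each coordinate, with its own posterior variance, shows that the minimax risk is at least $(1-\sqrt{3p})\varphi(aS)$. This proves the upper bound.

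Conversely, let $Y_1\sim N(\theta,V_\lambda)$ with $\theta\in[-\alpha,\alpha]^q$, where $\alpha=1/\log q$ and $\lambda=e^{-\sqrt{\log q}}$. Since $V_\lambda\in{\rm CUT}_q$, some prior on the box has $S=\alpha^2V_\lambda$. The minimax linear risk per coordinate is thus at least $\alpha^2/(1+\alpha^2)$.

Generate artificial independent observations $Y_2,\dots,Y_n\sim N(0,V_\lambda)$. Together with $Y_1$, they follow (1) on the real line, with $L=b=1$, $x=0$, $\mathcal X_1=-1/n$, $\mathcal X_2=\dots=\mathcal X_n=\alpha$ and

$$r(u)=\theta\min\{1,(1-u/\alpha)_+\}.$$

Here $\Psi(\rho^2,1)\le\rho^2\alpha^2+1/(n-1)$ and $\Psi(1,\lambda)\le n^{-2}+\lambda$. Apply Theorem 3.3(ii), average the estimator over the artificial observations, and let $n\to\infty$. The minimax risk per coordinate is at most

$$(\rho\alpha+13\sqrt\lambda)^2=(1+o(1))\frac{\alpha^2}{2\log q}.$$

(ii) Take the polytope $\{z:\|Az\|_\infty\le1\}$ and noise covariance $(\log q)I/k$. The polytope contains the signed coordinate vectors, so the minimax linear risk is at least $\varphi(I/k)=\log q/(1+\log q)$. By Lemma 3.4, it is covered by at most $N$ Euclidean balls of radius $(1+o(1))\rho$. Estimate $z$ by the centre nearest to the observation. The Euclidean version of (12) bounds the root risk by

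$$(1+o(1))\rho+4\{\log(2N)\log q/k\}^{1/2}=(1+o(1))\rho.\qquad∎$$

The gain in Theorem 3.1 arises only when the responses are assessed together. For the single target $r_l(x)$, consider the submodel $r=g\,V_{\cdot l}$, where $V_{\cdot l}$ is the $l$th column of $V$ and $g$ obeys the Hölder bound. It satisfies (H2), and $Y_i-Y_{il}V_{\cdot l}$ is pure noise independent of $Y_{il}$. So the other responses do not reduce the minimax risk for $r_l(x)$ at all.

## 4 Numerical examples

The numbers in this section are computed from the theorems, under (H1) and (H2). No simulation is involved.

### 4.1 Two and three responses

**Example 1.** Every $2\times2$ correlation matrix is a mixture of the matrices with correlations $1$ and $-1$. Hence $R_{\rm lin}(V)=R_{\rm ind}$ at every sample size, however strong the correlation is.

**Example 2.** For $q=3$, we have $V=\sum_sp_sss^\top$, where $s$ ranges over the four sign vectors with $s_1=1$, and

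$$p_s=\tfrac14(1+s_1s_2V_{12}+s_1s_3V_{13}+s_2s_3V_{23})=\tfrac18(s^\top Vs-1)\ge-\tfrac18.$$

These coefficients sum to one. Any two of them sum to some $(1\pm V_{lm})/2\ge0$, so at most one is negative. If none is negative, then $V\in{\rm CUT}_3$. If $p_s<0$, then $(V+|p_s|ss^\top)/(1+|p_s|)\in{\rm CUT}_3$, and Theorem 3.2(i) applies with

$$a=1/(1+|p_s|)\ge8/9.$$

Under (H3), therefore, $\Gamma_{\rm lin}(V)\le(9/8)^\nu$. Equality holds when all three correlations are $-1/2$, by Theorem 3.2(iii), because then $\kappa(V)=8/9$.

Table 1 gives the resulting suprema for Lipschitz regression operators.

Table 1: Supremum of $\Gamma_{\rm lin}(V)$ for $b=1$, under (H1)–(H3).

| Responses | $\tau=1$ | $\tau=2$ | $\tau=3$ |
|---|---|---|---|
| $q=2$ | 1 | 1 | 1 |
| $q=3$ | 1.040 | 1.061 | 1.073 |
| all $q$ | 1.162 | 1.253 | 1.311 |

### 4.2 Real data example

Omar and Wang (2017) report the Tecator correlations $-0.9881$, $-0.8604$ and $0.8145$. They are correlations of the responses, and we use them as error correlations only for illustration. The negative coefficient in Example 2 is $p_{(1,1,1)}=-0.0085$. At every sample size it follows that

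$$R_{\rm lin}(V)\ge R_{\rm ind}/1.0085.$$

Despite the strength of these correlations, matrix weights can lower the worst-case root mean squared error by less than $0.43\%$. This does not exclude a larger improvement at a particular regression operator or on a particular test sample.

## 5 Conclusion

For equally smooth standardised responses with Gaussian errors, linear smoothers can gain at most a factor $\pi/2$ from correlation, and they gain nothing inside the cut polytope. Under the polynomial small ball condition (H3), the supremum of their asymptotic gain is $(\pi/2)^\nu$. The largest gain of arbitrary estimators is asymptotic to $(2\log q)^\nu$, with $n\to\infty$ before $q\to\infty$.

The nonlinear estimator serves to identify this limit and is not a practical proposal. It uses the known error structure, its list may have quasi-polynomial size, and the threshold $q_0$ supplied by the proof is enormous. For covariates with exponentially small ball probabilities, Theorems 3.2 and 3.3 remain valid but Theorem 3.1 does not apply. It would be useful to find a fast estimator with the same constant, and to determine the largest nonlinear gain for integrated prediction error.
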